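# Data integration for micro-randomized trials with unknown shared moderators: a rate–distortion limit

Claude

*Autonomous unpublished manuscript*

**Summary.** Methods for integrating two micro-randomized trials require a set of moderators given which the trials have equal causal effects. We ask how much of the efficiency gain for a $d$-dimensional effect survives when the analyst knows only that one of $K$ candidate sets is valid. We work with jointly normal estimators with known covariance, and suppose that each candidate, if valid, would reduce the covariance by at least a positive definite matrix $G$. A closed-form estimator then reduces mean squared error by at least the distortion–rate function of $N(0,G)$ at rate $\log K$, whatever the correlations between candidates. For isotropic $G$, this is the fraction $K^{-2/d}$ of $\operatorname{tr}G$. An explicit family of trials shows that this fraction is asymptotically exact when $d\to\infty$ and $\log K=o(d^2)$. In the same family, for isotropic $G$, fixed $d\ge2$ and $K\to\infty$, the worst-case fraction has order $K^{-2/d}\log K$. Its constant lies between two sphere-packing bounds, which coincide for $d=8$ and $d=24$.

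## 1. Introduction

A micro-randomized trial (MRT) randomizes each participant many times in order to learn when a mobile intervention works. The usual target is a vector of coefficients describing how a causal excursion effect varies with time or context. It is commonly estimated by weighted and centered least squares (WCLS; Boruvka et al., 2018).

Huch et al. (2024) give five methods for sharpening this estimate with an external MRT. They also give a meta-estimator that combines correlated vector-valued estimates and is asymptotically optimal among unbiased linear combinations. All five methods rest on their Assumption 5, which says that *there exists* a set of moderators given which the studies have equal effects. To run the methods, however, the analyst must also name that set. In their case study, it is formed by adding gender and race/ethnicity to the moderators of interest.

Naming the set can be hard, and including every covariate is not always safe. A covariate should be included if it modifies the effect and the populations differ in it. Including it can create bias if it differs only because the studies measure it differently.

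We quantify the cost of this uncertainty. If one of $K$ candidates is valid, the analyst lacks $\log K$ nats of information. In the normal limit model, we show that an explicit estimator retains a gain given by Shannon's distortion–rate function at that rate. We then construct MRTs that bound how far any estimator could improve on it. Table 1 summarizes the isotropic case.

| Setting | Fraction of $\operatorname{tr}G$ retained | Result |
|---|---|---|
| Normal model; any $d$, $K$ and correlations | at least $K^{-2/d}$ | Theorem 1 |
| Worst trial in Section 4.1; $d\to\infty$, $\log K=o(d^2)$ | $\{1+o(1)\}K^{-2/d}$ | Theorem 2 |
| Worst trial in Section 4.1; $d\ge2$ fixed, $K\to\infty$ | order $K^{-2/d}\log K$; exact constant for $d=8,24$ | Theorem 3 |

*Table 1. Results when $G$ is a multiple of the identity. The last two rows are minimax over all estimators.*

Several lines of work address neighboring problems. Xu, Shojaie and Witten (2026) derive efficiency bounds for borrowing when the shared conditional functional is known. Ghosh and Rothenhäusler (2025) assume that one of several adjustment sets is valid in an observational study, and respond by changing the target population. Bickel (1984), Armstrong, Kline and Sun (2025), and Lin, Bickel and Ding (2026) combine unbiased and possibly biased estimators through bounds on the bias.

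Closest to our estimator are multiple shrinkage and exponential weighting (George, 1986; Leung and Barron, 2006; Dalalyan and Salmon, 2012). The oracle inequalities for exponential weighting charge an additive multiple of $\log K$. They therefore promise no improvement on the internal study once that charge exceeds the gain. Our bound gives a strict improvement for every $K$ and $d$.

Section 2 sets up the problem, Section 3 develops the estimator, and Section 4 gives the lower bounds. Section 5 is a numerical illustration and Section 6 a discussion. Appendix A contains the proofs.

## 2. Preliminaries

This section describes the two studies, the candidate estimators, and the function that appears in our bounds.

### 2.1 Two-study problem setup

At times $t=1,\dots,T$, a participant has covariates $X_t$, a randomized binary treatment $A_t$, and a proximal outcome $Y_{t+1}$. The internal study ($I=1$) has $n_1$ participants and the external study ($I=0$) has $n_0$. We assume consistency, positivity and sequential unconfoundedness. For moderators $R_t$ and known features $f_r$, the target $\beta\in\mathbb R^d$ is defined by
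$$E\{Y_{t+1}(\bar A_{t-1},1)-Y_{t+1}(\bar A_{t-1},0)\mid R_t,I=1\}=f_r(R_t)^\top\beta .$$

Call a moderator set $S_t\supseteq R_t$ *valid* if the mean of the same contrast given $S_t$ is equal in the two studies.

**Assumption 1** (*One valid candidate*). At least one of $K$ prespecified sets $S_t^{(1)},\dots,S_t^{(K)}$ is valid.

The risk of an estimator $\tilde\beta$ is $E|\tilde\beta-\beta|^2$. Any positive definite quadratic loss reduces to this one by a linear change of coordinates.

### 2.2 Candidate estimators

Let $\hat\beta_0$ be an estimator from the internal study, such as WCLS. Let $\hat\beta_k$ be a data integration estimator that treats $S_t^{(k)}$ as valid, such as the projection method P-WCLS of Huch et al. Stacking the estimating equations leads to a joint normal limit, which we take as our model.

**Assumption 2** (*Normal model*). The vector $(\hat\beta_0,\dots,\hat\beta_K)$ is jointly normal with known, possibly singular, covariance. We have $E\hat\beta_0=\beta$, and $E\hat\beta_k=\beta$ whenever candidate $k$ is valid. The other means are unrestricted.

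Write
$$\Delta_k=\hat\beta_0-\hat\beta_k,\qquad \Sigma_k=\operatorname{Var}(\Delta_k),\qquad C_k=\operatorname{Cov}(\hat\beta_0,\Delta_k).$$
An analyst who knew that candidate $k$ was valid could use the meta-estimator $\hat\beta_0-C_k\Sigma_k^{-1}\Delta_k$. Its covariance is $\operatorname{Var}(\hat\beta_0)-G_k$, where $G_k=C_k\Sigma_k^{-1}C_k^\top$.

**Assumption 3** (*Common gain*). Each $\Sigma_k$ is invertible, and $G_k\succeq G$ for all $k$, where $G$ is positive definite.

We rotate coordinates so that $G=\operatorname{diag}(g_1,\dots,g_d)$ with $g_1\ge\dots\ge g_d>0$.

### 2.3 The distortion–rate function

For $r\ge0$, let $\theta\in(0,g_1]$ be the unique level at which $q_i=\min(g_i,\theta)$ satisfies
$$\frac12\sum_{i=1}^d\log\frac{g_i}{q_i}=r,\qquad\text{and set}\qquad \Psi_G(r)=\sum_{i=1}^d q_i. \tag{1}$$
This is the reverse water-filling formula for the distortion–rate function of $N(0,G)$ (Cover and Thomas, 2006, Chapter 10). Direct calculation gives $\Psi_G(0)=\operatorname{tr}G$ and $\Psi_G'(r)=-2\theta\ge-2g_1$. If $G=g\,\mathrm{Id}$, then $\Psi_G(\log K)=K^{-2/d}\operatorname{tr}G$.

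## 3. A method that does not need the valid set

This section introduces **M**ixture-**Q**uantile WCLS (**MQ**-WCLS). Let $\Phi$ be the standard normal distribution function, and take $q_1,\dots,q_d$ from (1) with $r=\log K$. The estimator is computed in three steps.

1. Standardize the contrasts as $D_k=G^{1/2}C_k^{-\top}\Delta_k$, with coordinates $D_{k1},\dots,D_{kd}$.

2. For $i=1,\dots,d$, form weights that sum to one over $k$, and average on the probability scale:
$$w_{ki}\propto\exp\Big(-\frac12\sum_{j<i}D_{kj}^2\Big),\qquad Z_i=\Phi^{-1}\Big\{\sum_{k=1}^K w_{ki}\Phi(D_{ki})\Big\}.$$

3. Set $\hat\beta^{\rm MQ}_i=\hat\beta_{0i}-\sqrt{q_i}\,Z_i$.

The earlier coordinates thus decide which candidates to trust in the later ones. When $K=1$ and $G=G_1$, MQ-WCLS equals the meta-estimator.

**Theorem 1.** *Under Assumptions 2 and 3,*
$$E|\hat\beta^{\rm MQ}-\beta|^2\le E|\hat\beta_0-\beta|^2-\Psi_G(\log K)+\min_k\sum_{i=1}^d q_i(ED_{ki})^2 .$$
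*If Assumption 1 also holds, the last term is zero.*

The proof combines the identity of Stein (1981) with a telescoping product. Step 2 is the transform of Rosenblatt (1952) and Knothe (1957), applied to a normal mixture. Bounding a divergence by a log Jacobian is borrowed from transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002).

*Remark 1.* The estimator never uses covariances between different candidates. The part of $\operatorname{tr}G$ given up in the bound is at most $2g_1\log K$, and is always less than $\operatorname{tr}G$. The last term of the theorem covers the case in which the best candidate is only approximately valid.

*Remark 2.* In applications, the matrices come from a sandwich estimator. Suppose the $\sqrt n$-scaled errors, where $n=n_0+n_1$, converge jointly to a normal law as in Assumption 2, with finite means. Suppose also that the limiting $C_k$, $G$ and the chosen eigenbasis are estimated consistently. Steps 1–3 are continuous, so the scaled error of the plug-in estimator has a limit law whose second moment obeys Theorem 1.

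## 4. Limits on every method

This section bounds the risk of every estimator that uses the full participant-level data.

### 4.1 A family of trials

Let $T=md$, let $R_t$ cycle through $d$ time slots, and let $f_r(R_t)$ be the vector of slot indicators. Fix known constants $\delta\ne0$, $\sigma_1,\dots,\sigma_d>0$ and $\gamma_1,\dots,\gamma_K\in\mathbb R^d$. Draw
$$A_t\sim\text{Bernoulli}(1/2),\qquad U_t\sim N(0,\mathrm{Id}_K),\qquad \varepsilon_t\sim N(0,1),$$
all independently across participants and times. The recorded covariates are $X_{tj}=U_{tj}+(1-I)\delta$. The unknown parameter is $(\beta,k)\in\mathbb R^d\times\{1,\dots,K\}$, and in slot $R_t=i$,
$$Y_{t+1}=\Big(A_t-\frac12\Big)\Big(\beta_i+\sum_{j\le k}\gamma_{ji}X_{tj}+\sum_{j>k}\gamma_{ji}U_{tj}\Big)+\frac{\sigma_i}{2}\varepsilon_t. \tag{2}$$

The first $k$ covariates reflect a real population difference, while the others carry a measurement offset. Hence $S_t^{(k)}=(R_t,X_{t1},\dots,X_{tk})$ is valid. The moderated effects and conditional covariate means are linear within each slot, and the covariate density ratio is an exponential tilt. With the valid set, all the modeling assumptions of Huch et al. therefore hold.

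Let $M_1,M_0\in\mathbb R^d$ be the slot-wise means of
$$4(A_t-1/2)Y_{t+1}-\sum_{j=1}^K\gamma_{jR_t}X_{tj}$$
in the internal and external studies. The law of the covariates and treatments is free of $(\beta,k)$, so these means are sufficient. They are independent, with
$$M_1\sim N(\beta,V_1),\qquad M_0\sim N(\beta-c_k,V_0),\qquad c_k=\delta\sum_{j>k}\gamma_j, \tag{3}$$
where $V_1=\operatorname{diag}(\sigma_i^2)/(mn_1)$ and $V_0=\operatorname{diag}(\sigma_i^2)/(mn_0)$.

Taking $\hat\beta_0=M_1$ and $\hat\beta_l=M_0+c_l$ gives the normal model exactly, with every $G_l$ equal to $G=V_1^2(V_0+V_1)^{-1}$. Every positive diagonal $G$ arises for suitable $\sigma_i$.

We define the worst-case gain in this family as
$$\Gamma(G,K)=\inf_{\gamma_1,\dots,\gamma_K}\Big\{\operatorname{tr}V_1-\inf_{\tilde\beta}\sup_{\beta,k}E|\tilde\beta-\beta|^2\Big\},$$
where $\tilde\beta$ ranges over all estimators. No guarantee under Assumptions 1–3 that depends only on $G$ and $K$ can exceed $\Gamma(G,K)$.

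*Remark 3.* The benchmark $G$ is the gain that P-WCLS achieves in this family when the covariate shift is small. Let $n\to\infty$ with $n_1/n$ fixed, $\delta=n^{-1/4}$ and $\gamma_j=O(n^{-1/4})$. This allows any configuration of the $c_k$, up to translation, on the scale $n^{-1/2}$. Without control variables, WCLS is least squares for $4(A_t-1/2)Y_{t+1}$. In the errors of internal WCLS and of P-WCLS with the valid set, each covariate term is an $O_p(n^{-1/4})$ factor times an $O_p(n^{-1/2})$ factor. These estimators therefore equal $M_1$ and the oracle meta-estimator, respectively, up to $o_p(n^{-1/2})$.

Let $\phi$ be the standard normal density on $\mathbb R^d$. For a probability measure $\mu$, let $J(\mu)=\int\nabla f\,\nabla f^\top/f$ be the Fisher information of $f=\mu*\phi$.

**Proposition 1.** *For all $n_0,n_1,m\ge1$, we have $\Gamma(G,K)=\inf_\mu\operatorname{tr}\{GJ(\mu)\}$, where $\mu$ ranges over probability measures with at most $K$ atoms.*

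The proof follows the reduction of Bickel (1984) and uses the identity of Brown (1971).

### 4.2 Many coefficients

**Theorem 2.** *For every $d$, $K$, positive diagonal $G$, and $0\le\tau\le2d$,*
$$\Psi_G(\log K)\le\Gamma(G,K)\le\Psi_G\{(\log K-\tau)_+\}+3e^{-\tau^2/(48d)}\operatorname{tr}G .$$
*In particular:*

*(a) If $g_1\sqrt d/\operatorname{tr}G\to0$, then $\sup_K|\Gamma(G,K)-\Psi_G(\log K)|/\operatorname{tr}G\to0$.*

*(b) If $G=g\,\mathrm{Id}$, $d\to\infty$ and $\log K=o(d^2)$, then $\Gamma(G,K)=\{1+o(1)\}K^{-2/d}\operatorname{tr}G$.*

In these regimes, the guarantee for MQ-WCLS cannot be improved to first order. The proof places the candidate biases at random and adapts the soft-covering argument of Wyner (1975) and Han and Verdú (1993) to Fisher information.

Within family (2), the left inequality can also be derived from the inequality of Stam (1959). Theorem 1 adds an explicit estimator and allows arbitrary correlation between candidates.

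### 4.3 Many candidates

For fixed $d$, family (2) permits a gain larger than that of Theorem 1 by a factor of order $\log K$. Related logarithms are known. Ma, Wu and Yang (2024) find them in approximation by finite normal mixtures. Barletta and Dytso (2026) relate the Fisher information of normal mixtures to support size, and obtain a logarithmic factor in lower bounds on the support of least favorable priors. Our contribution here is to tie the leading constant to sphere packing.

We use the Fourier transform $\hat h(\xi)=\int h(x)e^{-2\pi \mathrm i x\cdot\xi}dx$. Let $v_d$ be the volume of the unit ball, and let $j_d$ be the first positive zero of the Bessel function of order $d/2-1$. Let $P_d^{\rm lat}$ be the greatest density of a lattice sphere packing in $\mathbb R^d$.

Call a real radial Schwartz function $h$ *admissible* if $h(0)=1$, $h(\xi)\le0$ for $|\xi|\ge1$, $\hat h\ge0$ and $\hat h(0)>0$. The linear programming bound of Cohn and Elkies (2003) is
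$$P_d^{\rm LP}=\inf_{h\text{ admissible}}\frac{v_d2^{-d}}{\hat h(0)}\ \ge\ P_d^{\rm lat}.$$
Equality holds for $d=8$, with value $\pi^4/384$ (Viazovska, 2017), and for $d=24$, with value $\pi^{12}/12!$ (Cohn et al., 2017). Define
$$c_d(P)=\frac{j_d^2\,v_d^{4/d}}{2\pi^2d^2P^{2/d}} .$$

**Theorem 3.** *Fix $d\ge2$ and let $G=g\,\mathrm{Id}$. As $K\to\infty$,*
$$\{c_d(P_d^{\rm LP})-o(1)\}\frac{\log K}{K^{2/d}}\le\frac{\Gamma(G,K)}{\operatorname{tr}G}\le\{c_d(P_d^{\rm lat})+o(1)\}\frac{\log K}{K^{2/d}} .$$
*The two constants agree for $d=8$ and $d=24$.*

For $d=8$ the constant is about $0.0915$, and an asymptotically hardest set of biases is a ball of the $E_8$ lattice. Packing enters because a lattice of biases, blurred by normal noise, is hardest to detect when its dual lattice has no short vectors.

This observation also underlies the smoothing parameter of Micciancio and Regev (2007). We combine it with a prior envelope of the kind used by Bickel (1981). The converse covers arbitrary atoms and weights, and adapts the linear programming argument for designs of Delsarte, Goethals and Seidel (1977).

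## 5. Numerical illustration

The case study of Huch et al. has three target coefficients and two additional moderators, whose subsets give four candidates. Its design has ten days and sixty decision points. Table 2 evaluates Theorem 1 at these dimensions. Error is measured in the $G^{-1}$ norm, which makes any problem isotropic. No trial data are used.

| Target | $K=2$ | $K=4$ | $K=32$ |
|---|---|---|---|
| Three moderation coefficients | 63% | 40% | 10% |
| Ten daily effects | 87% | 76% | 50% |
| Sixty time-specific effects | 98% | 95% | 89% |

*Table 2. The guaranteed fraction $K^{-2/d}$ of the benchmark gain, rounded.*

## 6. Discussion

Knowing that a valid moderator set exists is worth less than knowing the set. In the isotropic case, the difference is governed by $(\log K)/d$. Doubt about a few covariates is cheap when estimating an effect curve and can be costly when estimating a few coefficients. For general $G$, formula (1) removes the largest eigenvalues first, so the guarantee is weakest when the gain is concentrated in a few directions.

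The results have three limitations. First, they concern total mean squared error. MQ-WCLS is generally biased, and we provide no confidence intervals for it. Second, the benchmark is a common lower bound $G$, which is conservative when the $G_k$ differ greatly. Third, the method offers no protection when every candidate is badly biased.

Two questions remain open. We have not shown that the extra factor $\log K$ in Theorem 3 can be attained under every correlation structure allowed by Assumption 2. We have also not determined the constant in Theorem 3 outside dimensions 8 and 24.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Assumption 3 makes $C_k$ invertible. By construction,
$$\operatorname{Cov}(D_k,\hat\beta_0)=G^{1/2},\qquad \operatorname{Var}(D_k)=G^{1/2}G_k^{-1}G^{1/2}\preceq\mathrm{Id}. \tag{4}$$
Since $|Z_i|\le\max_k|D_{ki}|$, all moments of $Z_i$ are finite. Put
$$L_i=\frac1K\sum_k\exp\Big(-\frac12\sum_{j\le i}D_{kj}^2\Big),\qquad L_0=1 .$$
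The weights $w_{ki}$ involve only coordinates before $i$. Differentiating Step 2 therefore gives
$$s_i:=\sum_k\frac{\partial Z_i}{\partial D_{ki}}=\frac{L_i}{L_{i-1}}\,e^{Z_i^2/2}>0. \tag{5}$$

Let $e_i=\hat\beta_{0i}-\beta_i$. By (4), $e_i$ has covariance $\sqrt{g_i}$ with each $D_{ki}$ and zero covariance with $D_{kj}$ for $j\ne i$. Condition on the residuals from regressing all the $D_{kj}$ on $e_i$; these are independent of $e_i$. Then $Z_i$ is a smooth increasing function of $e_i$ with at most linear growth and derivative $\sqrt{g_i}\,s_i/\operatorname{Var}(e_i)$. Integration by parts gives $E(e_iZ_i)=\sqrt{g_i}\,Es_i$. The reduction in risk is thus the expectation of
$$\mathcal R=\sum_i\big(2\sqrt{q_ig_i}\,s_i-q_iZ_i^2\big).$$

Apply $y\ge1+\log y$ to $y=\sqrt{g_i/q_i}\,s_i$. By (5), the terms $Z_i^2$ cancel, leaving
$$\mathcal R\ge2\sum_iq_i+\sum_iq_i\log\frac{g_i}{q_i}+2\sum_iq_i\log\frac{L_i}{L_{i-1}} .$$
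Whenever $q_i<g_i$ we have $q_i=\theta$, so the middle sum equals $2\theta\log K$.

For the last sum, set $q_{d+1}=0$ and recall that $\theta=q_1\ge\dots\ge q_d$. For every $k$, we have $\log L_i\ge-\log K-\frac12\sum_{j\le i}D_{kj}^2$. Summation by parts gives
$$2\sum_iq_i\log\frac{L_i}{L_{i-1}}=2\sum_i(q_i-q_{i+1})\log L_i\ge-2\theta\log K-\sum_iq_iD_{ki}^2 .$$

Hence $\mathcal R\ge\sum_iq_i(2-D_{ki}^2)$ for every $k$. By (4), $ED_{ki}^2\le1+(ED_{ki})^2$, which proves the inequality. A valid candidate has $ED_k=0$. ∎

### A.2 Proof of Proposition 1

Put
$$x_k=(V_0+V_1)^{-1/2}c_k,\qquad X=(V_0+V_1)^{-1/2}(M_1-M_0),\qquad M=M_1-G^{1/2}X .$$
By (3), $X\sim N(x_k,\mathrm{Id})$ and $M\sim N(\eta,V_1-G)$ are independent and jointly sufficient, where $\eta=\beta-G^{1/2}x_k$.

Let $\mu$ be a prior on $\{x_1,\dots,x_K\}$, and let $f=\mu*\phi$. Since $E(X-x_k\mid X)=-\nabla f(X)/f(X)$, we have $E\operatorname{Var}(x_k\mid X)=\mathrm{Id}-J(\mu)$. Give $\eta$ an independent $N(0,b\,\mathrm{Id})$ prior. As $b\to\infty$, the Bayes risk for $\beta$ tends to
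$$\operatorname{tr}(V_1-G)+\operatorname{tr}[G\{\mathrm{Id}-J(\mu)\}]=\operatorname{tr}V_1-\operatorname{tr}\{GJ(\mu)\}.$$
This is a lower bound on the minimax risk.

Conversely, the estimator $M+G^{1/2}\hat x(X)$ has risk $\operatorname{tr}(V_1-G)+E|G^{1/2}(\hat x-x_k)|^2$. For a finite parameter set and this loss, the minimax risk equals the supremum of the Bayes risks (Ferguson, 1967, Section 2.9). So the supremum over $\mu$ of the lower bound is exact.

Finally, the $\gamma_j$ produce every list of $K$ points with $x_K=0$, and $J$ is invariant under translation. ∎

### A.3 Proof of Theorem 2

The left inequality is Theorem 1 applied to (3). A single atom gives $\Gamma\le\operatorname{tr}G$, so for the right inequality we may assume $r=\log K-\tau\ge0$.

*Random atoms.* Take $q_i$ from (1) at rate $r$, and put $p_i=g_i/q_i-1$. Draw $\mathcal C=(x_1,\dots,x_K)$ independently from $N\{0,\operatorname{diag}(p_i)\}$, and let $\mu$ be their empirical measure. Let $k$ be uniform and let $X=x_k+\varepsilon$, where $\varepsilon\sim N(0,\mathrm{Id})$.

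Unconditionally, $(x_k,X)$ is jointly normal. Let $f_0$ be the density of $X$, and set
$$\bar x(X)=E(x_k\mid X),\qquad Y=G^{1/2}\{x_k-\bar x(X)\},\qquad W=|E(Y\mid X,\mathcal C)| .$$
The vector $Y$ is centered normal, with $E|Y|^2\le\operatorname{tr}G$ and $E|Y|^4\le3(\operatorname{tr}G)^2$. The score of $\mu*\phi$ at $X$ is $E(x_k\mid X,\mathcal C)-X$. Since $E(Y\mid X)=0$,
$$E\operatorname{tr}\{GJ(\mu)\}=\sum_i\frac{g_i}{1+p_i}+EW^2=\Psi_G(r)+EW^2. \tag{6}$$

*The likelihood ratio.* Let $\ell(x,X)=\phi(X-x)/f_0(X)$. Then
$$\log\ell(x_k,X)=r+\sum_i\frac12\Big(\frac{X_i^2}{1+p_i}-\varepsilon_i^2\Big).$$
The summands are independent. Factoring the difference of squares shows that the $i$th is $\{p_i/(1+p_i)\}^{1/2}$ times a product of two independent standard normal variables. Its moment generating function at $0\le s\le1/2$ is therefore at most $(1-s^2)^{-1/2}\le e^{s^2}$. Taking $s=\tau/(4d)$ in Chernoff's bound gives
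$$\Pr\{\ell(x_k,X)>e^{r+\tau/2}\}\le e^{-\tau^2/(16d)}. \tag{7}$$

*The remainder.* Let $E_0$ denote expectation when $X\sim f_0$ is independent of $\mathcal C$. The actual law of $(\mathcal C,X)$ has density $K^{-1}\sum_l\ell(x_l,X)$ relative to this one. Hence
$$EW=E_0\Big|\frac1K\sum_l\ell(x_l,X)\,G^{1/2}\{x_l-\bar x(X)\}\Big| .$$
Given $X$, the summands are independent and identically distributed with mean zero. Split each according to whether $\ell(x_l,X)\le e^{r+\tau/2}$, and center both parts. Bound the first part by its variance, and the second by the triangle inequality, Cauchy–Schwarz and (7). This gives
$$EW\le(\operatorname{tr}G)^{1/2}\big\{e^{-\tau/4}+2e^{-\tau^2/(32d)}\big\}\le3(\operatorname{tr}G)^{1/2}e^{-\tau^2/(32d)} .$$
By the inequalities of Hölder and Jensen,
$$EW^2\le(EW)^{2/3}(E|Y|^4)^{1/3}\le3e^{-\tau^2/(48d)}\operatorname{tr}G .$$
Some realization of $\mathcal C$ does at least as well as the average in (6). Proposition 1 now gives the right inequality.

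*Consequences.* For (a), the hypothesis forces $d\to\infty$. Take $\tau=b\sqrt d$ with $b$ fixed. Since $\Psi_G'\ge-2g_1$, the normalized gap is at most $2bg_1\sqrt d/\operatorname{tr}G+3e^{-b^2/48}$, uniformly in $K$. Pass to the limit and then let $b\to\infty$.

For (b), take $\tau^2=48d\log d+96\log K$, so that $\tau=o(d)$. The upper bound is then at most $(e^{2\tau/d}+3/d)K^{-2/d}\operatorname{tr}G$. ∎

### A.4 Proof of Theorem 3: upper bound

Write $\mathcal J=\operatorname{tr}J(\mu)=4\int|\nabla\sqrt f|^2$. By Proposition 1, $\Gamma/\operatorname{tr}G=\inf_\mu\mathcal J/d$. In both halves of the proof, we put
$$a^2=\frac{s^2\log K}{2\pi^2d}$$
for a constant $s$ close to one.

We use the Faber–Krahn inequality in the following form. If $u\in H^1(\mathbb R^d)$ vanishes outside a set of volume $V$, then
$$\int|\nabla u|^2\ge j_d^2(v_d/V)^{2/d}\int u^2 . \tag{8}$$
Moreover, $j_d^2$ is the infimum of $\int|\nabla u|^2/\int u^2$ over smooth $u$ with compact support in the unit ball.

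*Construction.* Fix $s>1$ and such a function $u$, with $\int u^2=1$ and $\int|\nabla u|^2\le sj_d^2$. Let $\mathcal L$ be a densest packing lattice with minimum distance one, and let $\Lambda$ be the dual of $a\mathcal L$. Then $\Lambda$ has $\lambda=a^dv_d2^{-d}/P_d^{\rm lat}$ points per unit volume. Define $R$ by $\lambda v_dR^d=K/s$.

Give $y\in\Lambda$ the mass $u(y/R)^2/(N\lambda R^d)$. The normalizing constant $N$ is a Riemann sum tending to one. For large $K$, this measure $\mu$ has at most $K$ atoms.

*Flatness.* Poisson summation gives
$$\Theta(x):=\frac1\lambda\sum_{y\in\Lambda}\phi(x-y)=\sum_{\xi\in a\mathcal L}e^{-2\pi^2|\xi|^2}e^{2\pi\mathrm i\xi\cdot x}.$$
Since $e^{-2\pi^2a^2}=K^{-s^2/d}$, the function $\Theta-1$ and each of its derivatives are $o(1/R)$, uniformly in $x$.

Under $E_x$, let $Y\in\Lambda$ have probabilities proportional to $\phi(x-y)$. The moment generating function of $Y-x$ is $e^{|t|^2/2}\Theta(x+t)/\Theta(x)$. Thus $Y-x$ is uniformly sub-Gaussian and its covariance tends to $\mathrm{Id}$.

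Put $U=u(Y/R)$ and $Q(x)=E_xU^2$. Then $f=\Theta Q/(NR^d)$ and $\nabla Q=\operatorname{Cov}_x(Y,U^2)$. Minkowski's inequality gives
$$R\sqrt{\mathcal J}\le o(1)+\{2+o(1)\}\Big\{\int\big|R(\nabla\sqrt Q)(Rz)\big|^2dz\Big\}^{1/2}. \tag{9}$$

*The limit.* With bars denoting $E_x$-means,
$$\nabla Q=E_x\{(Y-\bar Y)(U-\bar U)(U+\bar U)\},\qquad E_x(U+\bar U)^2\le4Q .$$
By Cauchy–Schwarz, the integrand in (9) is at most $R^2E_x\{|Y-\bar Y|^2(U-\bar U)^2\}$ at $x=Rz$. This quantity is uniformly bounded because $u$ is Lipschitz. For $|z|\ge2$, it is at most $Ce^{-c|z|^2}$ by the sub-Gaussian tails.

If $\nabla u(z)=0$, the same quantity tends to zero by Taylor's theorem. If $u(z)\ne0$, then $Q(Rz)\to u(z)^2$ and $R\nabla Q(Rz)\to2u(z)\nabla u(z)$. These two cases cover almost every $z$, and in both the integrand tends to $|\nabla u(z)|^2$.

Dominated convergence gives $\limsup R^2\mathcal J\le4sj_d^2$. Substituting
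$$4R^{-2}=s^{2/d}a^2v_d^{4/d}(KP_d^{\rm lat})^{-2/d}$$
and letting $s\downarrow1$ proves the upper bound. ∎

### A.5 Proof of Theorem 3: lower bound

Let $\mu$ have at most $K$ atoms. We may assume $\mathcal J\le K^{-2/d}(\log K)^2$, since otherwise the bound holds for large $K$. Fix an admissible $h$, numbers $0<s<s'<1$, and $\alpha\in(0,1/2)$. Constants $C$ and terms $o(1)$ may depend on these choices and on $d$, but not on $\mu$.

*Step 1: kernels.* Take a smooth radial $\chi$ with values in $[0,1]$, equal to one on the unit ball and zero outside radius $s'/s$. Define Schwartz functions $\kappa$, $\kappa_1$ and $p$ by
$$\hat\kappa(\xi)=h(\xi/a),\qquad\hat\kappa_1(\xi)=(\chi h)(\xi/a),\qquad\hat p(\xi)=\hat\kappa_1(\xi)e^{2\pi^2|\xi|^2}.$$
They satisfy
$$\kappa\ge0,\qquad \kappa(0)=a^d\hat h(0),\qquad \hat\kappa_1\ge\hat\kappa,\qquad \kappa_1*\mu=p*f,\qquad \int p=1 .$$

Let $\rho$ be the probability density proportional to $(1+|x|)^{-d-2}$. On the support of $\hat p$, we have $e^{2\pi^2|\xi|^2}\le K^{s'^2/d}$. Bounding the $L^1$ norms of the derivatives of $\hat p$ up to order $d+2$ gives $|p|\le B\rho$, with $B=C(\log K)^CK^{s'^2/d}$. Consequently,
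$$(B+a^d)\sqrt{\mathcal J}\to0. \tag{10}$$

*Step 2: reweighting the atoms.* Put $F=\rho*f$ and $H=\rho*|\nabla f|$. Then $|\nabla F|\le H$ and $\int H\le\sqrt{\mathcal J}$. From the form of $\rho$,
$$H(y)\le(1+|x-y|)^{d+2}H(x). \tag{11}$$
Set
$$V=\frac K{\kappa(0)},\qquad\epsilon=\frac{\alpha^2}V,\qquad\eta=\frac1{F+\epsilon},\qquad d\nu=\eta\,d\mu,\qquad N=\nu(\mathbb R^d).$$

The function $\rho*\phi$ is bounded below on the ball of radius two. Hence, on any unit ball, $F$ is at least a constant times the $\mu$-mass of that ball. Every unit ball therefore has $\nu$-mass at most $C$.

By (11), $H(x)$ is at most a constant times the average of $H$ over the unit ball around $x$. It follows that $\int H(x+z)\,d\nu(x)\le C\sqrt{\mathcal J}$ for every $z$. Integrating along segments, any smooth $\psi$ with $|\nabla\psi|\le bH$ satisfies
$$\int|\psi(x+z)-\psi(x)|\,d\nu(x)\le Cb|z|\sqrt{\mathcal J}. \tag{12}$$

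Now write
$$\kappa_1*\mu-F=(p*f-\rho*p*f)+(p*F-F).$$
Apply (12) to $\psi=p*f$ with $b=B$, and to $\psi=F$ with $b=1$. Since $\rho$ has a finite first moment and $|p|\le B\rho$, we obtain
$$\int|\kappa_1*\mu-F|\,d\nu\le CB\sqrt{\mathcal J}. \tag{13}$$

*Step 3: the linear programming inequality.* The measure $\nu$ has at most $K$ atoms. Using Cauchy–Schwarz and $\kappa\ge0$, and then $\hat\kappa_1\ge\hat\kappa$, we get
$$\frac{N^2}V=\frac{\kappa(0)N^2}K\le\iint\kappa(x-y)\,d\nu(x)\,d\nu(y)\le\int(\kappa_1*\nu)\,d\nu. \tag{14}$$
Because $\eta(y)-\eta(x)=\eta(x)\eta(y)\{F(x)-F(y)\}$,
$$(\kappa_1*\nu)(x)=\eta(x)(\kappa_1*\mu)(x)+\eta(x)\int\kappa_1(x-y)\{F(x)-F(y)\}\,d\nu(y).$$

The first term is at most $1+|\kappa_1*\mu-F|(x)/\epsilon$. For the second, (11) gives $|F(x)-F(y)|\le(1+|x-y|)^{d+3}H(x)$, while $|\kappa_1(z)|\le Ca^d(1+|z|)^{-2d-4}$ once $a\ge1$. Unit balls have bounded $\nu$-mass, so the second term is at most $Ca^dH(x)/\epsilon$.

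By (10) and (13), the right side of (14) is thus at most $N+o(1/\epsilon)=N+o(V)$. Hence $N\le\{1+o(1)\}V$.

*Step 4: from atoms to volume.* Since $F=\rho*\phi*\mu$,
$$\int F\eta\,dx=\iint(\rho*\phi)(z)\,\eta(y+z)\,dz\,d\mu(y).$$
Also, $|\eta(y+z)-\eta(y)|\le\eta(y)|F(y+z)-F(y)|/\epsilon$. By (12), the integral differs from $N$ by at most $C\sqrt{\mathcal J}/\epsilon=o(V)$. Therefore
$$\int\frac F{F+\epsilon}\,dx\le\{1+o(1)\}V. \tag{15}$$

Let $t=\alpha/V$. On $\{F>t\}$, the integrand in (15) exceeds $1/(1+\alpha)$. This set therefore has volume at most $\{1+\alpha+o(1)\}V$. Moreover, $\min(F,t)\le(t+\epsilon)F/(F+\epsilon)$, so $\int\min(F,t)\le2\alpha$ for large $K$.

The function $u=(\sqrt F-\sqrt t)_+$ thus has $L^2$ norm at least $1-\sqrt{2\alpha}$. Convolution does not increase Fisher information, so $4\int|\nabla u|^2\le\mathcal J$. Applying (8) gives
$$\mathcal J\ge\frac{4j_d^2(1-\sqrt{2\alpha})^2}{\{1+\alpha+o(1)\}^{2/d}}\;a^2\Big\{\frac{v_d\hat h(0)}K\Big\}^{2/d}.$$

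Divide by $dK^{-2/d}\log K$ and let $K\to\infty$. Then let $\alpha\downarrow0$ and $s\uparrow1$, and let $\hat h(0)$ approach $v_d2^{-d}/P_d^{\rm LP}$. The resulting constant is $c_d(P_d^{\rm LP})$. ∎
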